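\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of the Greedy Bounds for Entropy-Constrained Contiguous Aggregations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p=(p_1,\dots,p_n)$ be a probability distribution and let $0<R<\log_2 n$. Bruno and Vaccaro studied how to merge adjacent entries of $p$ so that the entropy is as large as possible without exceeding $R$. They gave additive and multiplicative guarantees for two greedy algorithms, AvoidMaxAggregation and Min-Min. We derive all four guarantees from one short, self-contained argument, which examines only the list that precedes the last merge. A refinement of the same count gives the exact worst-case additive error of Min-Min for each value of $\lfloor 2^R\rfloor$: the known bound is best possible when this number is odd, and can be lowered when it is even.
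\end{abstract}

\section{Introduction}
Write $\cP_n$ for the set of probability distributions with $n$ entries, $H$ for the Shannon entropy in bits, and $h(t)=H(t,1-t)$ for the binary entropy. For $p\in\cP_n$, let $p^{\downarrow}_1\geq\dots\geq p^{\downarrow}_n$ be its entries in sorted order. A \textit{merge} replaces two adjacent entries of a list by their sum. The distributions reachable from $p$ by zero or more merges are its \textit{contiguous aggregations}, and they form the set $CA(p)$. Bruno and Vaccaro \cite{BV} introduced the problem of finding
\begin{equation}\label{eq:opt}
\OPT=\max\{H(q): q\in CA(p),\ H(q)\leq R\}.
\end{equation}
As in \cite{BV}, we assume $0<R<\log_2 n$, since a larger budget constrains nothing. Throughout the paper,
\[
K=\lfloor 2^R\rfloor,\qquad
u=\left\lfloor\frac{K+1}{2}\right\rfloor=\left\lfloor\frac{K-1}{2}\right\rfloor+1 .
\]
In particular, $1\leq K<n$ and $\log_2K\leq R$.

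\subsection{Our Results}
The main result of \cite{BV} is that two greedy algorithms for (\ref{eq:opt}), AvoidMaxAggregation and Min-Min, have additive errors at most $h(p^{\downarrow}_{K+1})$ and less than $1/u$, respectively \cite[Theorems 1 and 3]{BV}. Each bound has a multiplicative counterpart \cite[Theorems 2 and 4]{BV}.

In Section \ref{sec:proof} we prove the four statements together, with the same constants and for arbitrary tie-breaking. Two points of reading are explained in Remark \ref{rem:reading}. We follow the verbal definition of AvoidMaxAggregation in \cite{BV}, because its pseudocode contains a slip. We also make explicit the degenerate cases in which the multiplicative bounds are equalities.

Section \ref{sec:exact} is not needed for that proof. There we determine the supremum of the additive error of Min-Min over all instances with a given $K$. It equals $1/u$ for odd $K$ and is strictly smaller for even $K$.

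\section{Motivations and Related Work}
If $X$ has distribution $p$ and $f$ is a quantizer whose cells are intervals, then $I(X;f(X))=H(f(X))$. Thus (\ref{eq:opt}) asks for the most informative such quantizer within an entropy budget. The version without contiguity is treated in \cite{ECK} and, as reported in \cite{BV}, in \cite{BV2}. The version that prescribes the number of cells instead of an entropy budget is treated in \cite{CV}.

The only earlier proofs of the four guarantees that we know are those of \cite{BV}. The longest concerns Min-Min. It continues the run, possibly beyond its stopping point, until exactly $K+1$ entries remain, using the monotonicity of the smallest adjacent sum along the run. It then deletes a minimal pair, shows that the two entries which become neighbors also have a large sum, and counts by means of three auxiliary lists. All of these steps are replaced here by the single inequality (\ref{eq:count}), applied to the list that the algorithm holds before its last merge.

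The other savings are smaller. For AvoidMaxAggregation we keep the idea of \cite{BV}, but one use of concavity replaces the monotonicity lemma quoted there. The two multiplicative bounds, which have separate proofs in \cite{BV}, follow in one line.

The ingredients we use are not new. Comparing the two consecutive entropies that straddle $R$ is the method of Ebrahimi, Chen and Khisti \cite{ECK}, and it is also used in \cite{BV}. The identity in Lemma \ref{lem:merge} is Shannon's grouping rule, and both estimates in that lemma occur in \cite{BV}. Cicalese and Vaccaro \cite[Sec.~IV]{CV} sum over disjoint adjacent pairs to bound the number of cells created by a different greedy algorithm. Analyzing a greedy merge by finding a cheap pair in every long list is also familiar from channel degrading \cite{KT}. Our observation is that the condition for not stopping already makes the list long enough for the count of \cite{CV}, and that this count yields exactly the constant of \cite{BV}.

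\section{The Greedy Algorithms and Their Guarantees}\label{sec:proof}
Both algorithms have the form of Algorithm \ref{alg:greedy}. They differ in the choice of the pair, and ties are resolved arbitrarily.

\textit{AvoidMaxAggregation} first marks the $K$ largest entries of $p$. The rightmost marked entry absorbs the entries to its right, one at a time. Then the marked entries, taken from right to left, each absorb one at a time the run of unmarked entries immediately to their left. An entry stays marked when it absorbs another. Hence every merge involves an unmarked entry, which is an original entry of $p$ of value at most $p^{\downarrow}_{K+1}$.

\textit{Min-Min} always chooses an adjacent pair of minimum sum.

\begin{algorithm}
\small
\caption{Common form of the two algorithms}\label{alg:greedy}
\KwIn{$p\in\cP_n$, a budget $R$, and one of the two rules}
$q\gets p$\;
\While{$H(q)>R$}{
merge the pair of entries of $q$ chosen by the rule\;
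}
\Return $q$\;
\end{algorithm}

Either rule supplies a pair as long as more than $K$ entries remain, and a distribution with $K$ entries has entropy at most $\log_2K\leq R$. So both algorithms return a feasible solution.

We use only that $h$ is concave, that it increases on $[0,1/2]$, and that $0=h(0)\leq h\leq1$.

\begin{lemma}\label{lem:merge}
Let $q$ arise from a distribution $r$ by merging two entries $a$ and $b$, named in either order, and put $c=a+b$. Then
\[
0\leq H(r)-H(q)=c\,h(a/c)\leq\min\{c,\,h(a)\},
\]
where $c\,h(a/c)$ is read as $0$ if $c=0$.
\end{lemma}
\begin{proof}
Assume $c>0$, the other case being trivial. The entropy drops by $a\log_2(c/a)+b\log_2(c/b)=c\,h(a/c)$, which lies in $[0,c]$. Concavity gives $h(a)\geq c\,h(a/c)+(1-c)h(0)=c\,h(a/c)$.
\end{proof}

\begin{theorem}[{\cite[Theorems 1--4]{BV}}]\label{th:main}
Let $p\in\cP_n$ and $0<R<\log_2n$, and let $q$ be the output of either algorithm. Put $\delta=h(p^{\downarrow}_{K+1})$ for AvoidMaxAggregation and $\delta=1/u$ for Min-Min. Then
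\begin{align}
\OPT-H(q)&\leq\delta,\label{eq:add}\\
H(q)&\geq\left(1-\frac{\delta}{R}\right)\OPT.\label{eq:mul}
\end{align}
Inequality (\ref{eq:add}) is strict if $\delta>0$, hence always for Min-Min. Inequality (\ref{eq:mul}) is strict if $\delta\cdot\OPT>0$.
\end{theorem}
\begin{proof}
If $H(p)\leq R$, then $q=p$ is optimal, because merges never raise the entropy, and all claims follow. Otherwise, let $r$ be the list before the last merge and let $a,b$ be the entries merged. Then $H(r)>R$.

For AvoidMaxAggregation, let $a$ be the unmarked entry. Then $a\leq p^{\downarrow}_{K+1}\leq1/2$, so $h(a)\leq\delta$.

For Min-Min, $H(r)>\log_2K$ forces $r$ to have at least $K+1\geq2u$ entries. Every adjacent pair of $r$ has sum at least $a+b$, so
\begin{equation}\label{eq:count}
1\geq(r_1+r_2)+\dots+(r_{2u-1}+r_{2u})\geq u(a+b),
\end{equation}
that is, $a+b\leq\delta$.

In both cases Lemma \ref{lem:merge} gives
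\[
H(q)\geq H(r)-\delta>R-\delta.
\]
Since $\OPT\leq R$, we obtain (\ref{eq:add}) with strict inequality, and also
\[
H(q)\geq\frac{H(q)}{R}\,\OPT\geq\left(1-\frac{\delta}{R}\right)\OPT,
\]
where the last step is strict if $\OPT>0$.
\end{proof}

\begin{remark}\label{rem:reading}
(i) In \cite{BV}, inequality (\ref{eq:mul}) is written as strict without qualification. The condition $\delta\cdot\OPT>0$ is necessary for this. If $\OPT=0$, as for $p=(1/2,1/2)$ and $R=1/2$, both sides vanish. If $\delta=0$, then $p$ has at most $K$ nonzero entries, so $q=p$ and both sides equal $H(p)$.

(ii) Our definition of AvoidMaxAggregation is the one in the text and proofs of \cite{BV}. To agree with it, the \textbf{if} in Line 12 of Algorithm 1 of \cite{BV} should be a \textbf{while}, since otherwise adjacent marked entries can be merged. For example, let $p=(\eps,x,x,x)$ with $x=(1-\eps)/3$, and let $R=\log_23$. For small $\eps>0$ the literal pseudocode returns $(\eps,2x,x)$, although $(\eps+x,x,x)$ is feasible. As $\eps\to0$ its error tends to $2/3$, while $h(p^{\downarrow}_4)\to0$.
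\end{remark}

\section{The Exact Worst Case of Min-Min}\label{sec:exact}
When $K$ is even, (\ref{eq:count}) uses only $K$ of the $K+1$ entries known to exist. Accounting for the remaining entry gives the optimal constant. Define
\[
\gamma_K=
\begin{cases}
1/u & \text{if $K=2u-1$,}\\[3pt]
\displaystyle\max_{0\leq t\leq1}\frac{h(t)}{u+t} & \text{if $K=2u$.}
\end{cases}
\]
For even $K$ the maximum is attained at some $t>0$, so $\gamma_K<1/u$. For instance, $\gamma_2\approx0.694$, whereas $1/u=1$.

\begin{theorem}\label{th:exact}
Fix an integer $K\geq1$. Over all $n$, all $p\in\cP_n$ and all $0<R<\log_2n$ with $\lfloor2^R\rfloor=K$, the output $q$ of Min-Min satisfies
\[
\OPT-H(q)<\gamma_K.
\]
No smaller constant has this property, however ties are resolved.
\end{theorem}
\begin{proof}
\textit{Upper bound.} By Theorem \ref{th:main} we may assume $K=2u$. We may also assume $H(p)>R$, since otherwise the error is $0$. Let $r$ be the list before the last merge, and let $c>0$ be the sum of the merged pair. Choose a window of $2u+1$ consecutive entries of $r$ that contains this pair. One member of the pair, call it $a$, has an even number of window entries on each side. The other $2u$ entries of the window therefore split into $u$ adjacent pairs. With $t=a/c$, we get $1\geq uc+a=c(u+t)$. By Lemma \ref{lem:merge},
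\[
\OPT-H(q)<H(r)-H(q)=c\,h(t)\leq\frac{h(t)}{u+t}\leq\gamma_K.
\]

\textit{Sharpness.} We first construct an alternating distribution $r=(a,b,a,b,\dots)$ with $K+1$ entries, such that $0<a\leq b<1/K$ and every merge in $r$ loses exactly $\gamma_K$ bits.

For odd $K$, take $a=b=1/(K+1)$. For $K=2u$, let $t$ attain the maximum that defines $\gamma_K$. Since $h(t)=h(1-t)$, we have $0<t\leq1/2$. Put
\[
a=\frac{t}{u+t},\qquad b=\frac{1-t}{u+t}.
\]
Then $(u+1)a+ub=1$, and every merge loses $h(t)/(u+t)=\gamma_K$ bits. The derivative of $h(t)/(u+t)$ vanishes at the maximizer, so
\[
\log_2\frac ba=h'(t)=\gamma_K<\frac1u\leq\log_2\left(1+\frac1u\right).
\]
Hence $(u+1)a>ub$, which gives $1>2ub=Kb$, as required.

In both cases, $\log_2K<H(r)\leq\log_2(K+1)$. For $0<\eps<a$, define
\begin{align*}
p&=(a-\eps,\ \eps,\ b,\ r_3,\dots,r_{K+1}),\\
s&=(a-\eps,\ b+\eps,\ r_3,\dots,r_{K+1}),
\end{align*}
and set $R=H(s)$. Since $s\in CA(p)$, we have $\OPT=R$. Since $a\leq b$, strict concavity of $-x\log_2x$ gives $R<H(r)$, and $R\to H(r)$ as $\eps\to0$. For small $\eps$, therefore, $R>0$, $\lfloor2^R\rfloor=K$, and
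\[
H(r)-\gamma_K<R<H(r)\leq H(p).
\]
The first pair of $p$ has sum $a$, and every other adjacent pair has sum greater than $b$. So Min-Min first turns $p$ into $r$. It then merges once more and stops at entropy $H(r)-\gamma_K$. Its error is $\gamma_K-(H(r)-R)$, which tends to $\gamma_K$.
\end{proof}

\section{Conclusions and Open Problems}
The four guarantees of \cite{BV} follow from the cost of one merge and, for Min-Min, from a count of disjoint adjacent pairs. Including one more entry in that count gives the exact worst-case additive error of Min-Min for each $\lfloor2^R\rfloor$. We have not determined its exact multiplicative ratio as a function of $R$. Nor have we addressed the two questions raised in \cite{BV}: whether (\ref{eq:opt}) is NP-hard, and whether it admits a polynomial-time approximation scheme.

\end{document}
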